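\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{No Lyapunov Function for Predictive Coding:\\ Universality of Its Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding (PC) moves both neural activities and synapses down the gradient of one energy, and this energy is commonly treated as a Lyapunov function for learning. We prove that PC, run in the usual way from a feedforward initialization, has no Lyapunov function in general, because its learning dynamics are universal. In standard tanh networks with every layer trained, a suitable training distribution makes the weights follow any prescribed smooth vector field, to any $C^1$ accuracy, on an attracting invariant manifold. Stable limit cycles and chaotic attractors therefore occur at vanishing learning rate. On the same data and from the same initial weights, backpropagation (BP) converges exponentially to the network that generated the data. We prove this in three settings: for noise-free data, with an arbitrarily large but finite number of inference steps; for almost every network, under symmetric label noise on an arbitrarily small fraction of the samples; and for fully converged inference, under bounded zero-mean label noise. We also show that, on noise-free data, an inference time logarithmic in the conditioning of the problem guarantees local stability. The first result implies that no inference budget independent of the data can do so.
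\end{abstract}

\section{Introduction}

Predictive coding (PC) began as a model of cortical processing \cite{rao} and is now a leading local alternative to backpropagation (BP) \cite{whittington,pinchetti}. For each sample, it initializes the neural activities by a forward pass, relaxes them on an energy, and then applies a Hebbian update that lowers the same energy. As both phases go downhill, it is natural to expect learning to settle.

Much of the theory supports this expectation. Millidge et al.\ \cite{millidge} derive convergence from an interpretation of PC as generalized expectation-maximization. Mali, Salvatori and Ororbia \cite{mali} model learning as the gradient flow of the energy. They conclude that PC is Lyapunov stable, and that it is more stable and more robust to random perturbations than BP. Other work studies the energy at its minimizing activities \cite{innocenti24}, or regimes in which PC reduces to BP \cite{song,innocenti26}. The closest negative result is due to Frieder and Lukasiewicz \cite{frieder}. They prove convergence for small weights and initializations, and exhibit a Neimark--Sacker bifurcation in the discrete updates of a small network.

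We take up the question that motivates \cite{mali}: what does the energy guarantee about the long-run behavior of the algorithm? The answer is that it excludes no robust dynamical behavior. Our contributions are the following.

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item \textbf{Universality Without Noise:} With finitely many inference steps, however many, PC can reproduce any smooth flow with an equilibrium, on a finite dataset that the network fits exactly (Theorem \ref{thm:clean}). Only the inputs are chosen. The labels come from a teacher with the same architecture.
\item \textbf{Universality for Almost Every Network:} For almost every teacher of any depth, symmetric label noise on an arbitrarily small fraction of the samples produces any flow in as many dimensions as there are first-layer neurons (Theorem \ref{thm:generic}). Such noise has no effect on the gradient of the BP loss.
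\item \textbf{Universality at Equilibrium:} The same holds for an open set of networks when inference is run to convergence and the labels lie in the range of the output units (Theorem \ref{thm:conv}).
\item \textbf{A Stability Bound:} On noise-free data, an inference time logarithmic in the inverse curvature of the loss restores local stability (Theorem \ref{thm:local}).
\end{itemize}

Non-gradient effects are known for other learning rules. Contrastive divergence is not a gradient \cite{sutskever}, and sign-flipped plasticity produces chaos in simulations \cite{ninou}. The rule studied here has exact weight symmetry and no flipped signs. Theorems stating that a structured class of systems can do anything appear in economics \cite{debreu}, ecology \cite{smale} and learning in games \cite{andrade}. We borrow from this tradition the strategy of realizing Taylor polynomials on an invariant manifold, and that of slaving fast auxiliary variables \cite{polacik,vakulenko}. What is new is the identification of mechanisms in PC that generate the required polynomials.

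\section{Background and Motivation}

A predictive coding network (PCN) has activities $x_l\in\R^{n_l}$ for $0\le l\le L$, with $L\ge2$, and weights $W=(W_1,\dots,W_L)$. Throughout, $f=\tanh$, $m=n_1$, and $n_0>m\ge2$. Given a sample $(x,y)$, we clamp $x_0=x$ and $x_L=y$. As in \cite{mali}, the prediction errors and the energy are
\[
\epsilon_l=x_l-f(W_lx_{l-1}),\qquad F=\tfrac12\sum_{l=1}^L|\epsilon_l|^2 .
\]
The feedforward activities are $h_0=x$ and $h_l=f(W_lh_{l-1})$, and the output is $N(W,x)=h_L$. Inference starts from $x_l=h_l$ for $0<l<L$ and performs $T$ parallel gradient steps of size $\gamma$:
\begin{equation}\label{eq:inf}
x_l\leftarrow x_l+\gamma\Big(-\epsilon_l+W_{l+1}^\top\big(\epsilon_{l+1}\odot f'(W_{l+1}x_l)\big)\Big).
\end{equation}
We write $T=\infty$ for \emph{converged inference}, which returns the limit of the gradient flow of $F$ from the same starting point. The limit exists because $F$ is analytic and coercive in the hidden activities \cite{loj}. The synaptic update $G=(G_1,\dots,G_L)$ is evaluated at the inferred activities:
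\[
G_l(W;x,y)=-\frac{\partial F}{\partial W_l}=\big(\epsilon_l\odot f'(W_lx_{l-1})\big)x_{l-1}^\top .
\]
For a compactly supported training distribution $\cD$, the learning dynamics at vanishing learning rate are
\begin{equation}\label{eq:learn}
\text{PC:}\quad\dot W=\E_{\cD}\,G(W;x,y),\qquad\qquad
\text{BP:}\quad\dot W=-\nabla\cL(W),\quad \cL=\tfrac12\E_{\cD}|y-N(W,x)|^2 .
\end{equation}
A \emph{finite dataset} is the uniform distribution on a finite list of samples, with repetitions allowed. Given teacher weights $W^*$, we call $\cD$ \emph{noise-free} if $y=N(W^*,x)$, and \emph{centered} if $\E[y\mid x]=N(W^*,x)$. In both cases $W^*$ is a global minimizer of $\cL$.

\subsection{Dynamical Systems Background}

A \emph{strict Lyapunov function} is a continuous function that strictly decreases along every nonconstant trajectory. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. An equilibrium is \emph{linearly stable} if its Jacobian is Hurwitz.

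\begin{definition}
Consider a vector field in coordinates $(p,w)$, and let $B$ be a closed ball in $p$-space. A \emph{slow manifold} over $B$ is a $C^1$ graph $w=\Phi(p)$, $p\in B$, to which the field is tangent, with the following property for some $C,\lambda>0$. Every trajectory starting near the graph satisfies
\[
|w(t)-\Phi(p(t))|\le Ce^{-\lambda t}|w(0)-\Phi(p(0))|
\]
for as long as $p(t)\in B$.
\end{definition}

The prescribed flow will be carried by the synapses leaving one input neuron. Write $W=(\theta,u)$, where $u\in\R^m$ is the last column of $W_1$ and $\theta$ collects all other weights. Both $\theta$ and $u$ are trained.

\begin{definition}\label{def:real}
Let $V$ be a smooth vector field on $\R^n$, $n\le m$, and let $\mathbb B$ be the closed unit ball. Let $p$ denote the first $n$ coordinates of $u-u^*$. A distribution $\cD$ \emph{realizes $V$ to accuracy $\varepsilon$ at $W^*$} if:
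\begin{enumerate}[label=(\roman*),nosep]
\item the PC dynamics have a slow manifold over $p\in\mathbb B$;
\item on it, $\dot p=\kappa\tilde V(p)$ for a constant $\kappa>0$, where $\|\tilde V-V\|_{C^1(\mathbb B)}<\varepsilon$;
\item the BP dynamics converge exponentially to $W^*$ from every point of a neighborhood of this manifold.
\end{enumerate}
\end{definition}

Since the approximation is in $C^1$, hyperbolic attractors of $V$ inside the ball become attractors of PC once $\varepsilon$ is small. The definition therefore controls the behavior for all time.

\section{Theoretical Results}

We begin with what the energy does guarantee. Let $\cJ(x)=D_WN(W^*,x)$. On noise-free data, $\E[\cJ^\top\cJ]$ is the Hessian of $\cL$ at the teacher. All proofs are in the appendix.

\begin{theorem}[Local stability]\label{thm:local}
Let $\cD$ be noise-free for $W^*$, and suppose that $\E[\cJ^\top\cJ]$ has smallest eigenvalue $\mu>0$. There are $\gamma_0\in(0,1)$ and $\lambda,C_0>0$, depending only on $W^*$ and a bound on the inputs, such that $W^*$ is linearly stable for PC in each of these cases:
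\begin{enumerate}[label=(\roman*),nosep]
\item $T=\infty$;
\item $\gamma\le\gamma_0$ and $\gamma T\ge\lambda^{-1}\log(C_0/\mu)$;
\item $T\ge L-1$ and $\gamma T\le\mu/C_0$.
\end{enumerate}
\end{theorem}

We say that a statement holds \emph{for all long and all short inference} if there are $\gamma_0,c,C>0$, depending only on $W^*$, such that it holds whenever
\[
0<\gamma\le\gamma_0,\qquad L\le T<\infty,\qquad\text{and}\qquad \gamma T\ge C\ \text{ or }\ \gamma T\le c .
\]
This covers all sufficiently large $T$ at a fixed small step size. It also covers any fixed $T\ge L$ at all sufficiently small step sizes.

\begin{theorem}[Universality without noise]\label{thm:clean}
Let $V$ be a smooth vector field on $\R^n$ with $V(0)=0$, and let $\varepsilon>0$. There is an $m_0$ such that every architecture with
\[
L\ge3,\qquad m\ge m_0,\qquad n_2>m,\qquad n_L=1
\]
has a nonempty open set $U$ of weights with the following property. For almost every $W^*\in U$, and for all long and all short inference, some finite noise-free dataset realizes $V$ to accuracy $\varepsilon$ at $W^*$.
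\end{theorem}

The condition $V(0)=0$ reflects the fact that the teacher is an equilibrium. The setting is favorable to PC: the activation is analytic, the energy vanishes at the teacher, and the teacher is a nondegenerate minimum of the loss. Nevertheless, the choice $V(p)=p$ drives PC away from it. The dependence on the data in Theorem \ref{thm:local}(ii) is therefore unavoidable, even for one fixed teacher.

The mechanism is cancellation. At certain inputs, the paths from a first-layer neuron to the output cancel, and the BP error at that neuron is zero. Under \eqref{eq:inf} the errors along these paths relax at different rates, so they do not cancel after finitely many steps. Near such inputs the true derivative changes sign while the PC signal keeps its sign.

\subsection{Robustness Analysis}

Zero-mean label noise adds a constant to $\cL$ and leaves the BP dynamics \eqref{eq:learn} unchanged. For PC it gives universality in a fixed architecture, with no special choice of weights.

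\begin{theorem}[Universality for almost every network]\label{thm:generic}
Fix an architecture with $L\ge2$ and $n_2,\dots,n_L\ge3$. For almost every $W^*$, and for all long and all short inference, the following holds. Every smooth vector field on $\R^m$ is realized to any accuracy at $W^*$ by a finite dataset made of symmetric pairs $(x,N(W^*,x)\pm\zeta)$. The fraction of pairs with $\zeta\ne0$ can be made arbitrarily small.
\end{theorem}

The threshold $T\ge L$ is exactly where the first-layer update can stop being a gradient. That update is zero for $T<L-1$, and it is $\gamma^{L-1}$ times the BP update for $T=L-1$ \cite{song}.

Both universality theorems so far use the truncation of inference, and the second also uses large labels. The next theorem needs neither.

\begin{theorem}[Universality at equilibrium]\label{thm:conv}
Let $T=\infty$, $L=2$ and $n_2\ge3$. There is a nonempty open set $U$ of weights such that, for almost every $W^*\in U$, every smooth vector field on $\R^m$ is realized to any accuracy at $W^*$ by a centered distribution with labels in $(-1,1)^{n_2}$. The probability that $y\ne N(W^*,x)$ can be made arbitrarily small.
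\end{theorem}

In this construction, the update for almost every sample is locally the exact negative gradient of its equilibrium energy. However, inference selects a local minimum, and the equilibrium energy jumps when the forward pass crosses a basin boundary. The Hebbian update does not register these jumps. Its average over the data is smooth but is not a gradient.

\begin{corollary}[No Lyapunov function]\label{cor}
In each of the settings of Theorems \ref{thm:clean}--\ref{thm:conv}, there is a training distribution for which PC has an exponentially stable periodic orbit. For this distribution:
\begin{enumerate}[label=(\roman*),nosep]
\item PC has no strict Lyapunov function.
\item On an open set of initial weights, the BP dynamics converge exponentially to $W^*$. From the same set, the PC iterates $W\leftarrow W+\eta_k\E_\cD G$ stay bounded and do not converge, whenever $\sup_k\eta_k$ is small enough and $\sum_k\eta_k=\infty$.
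\end{enumerate}
There is also a distribution for which PC has a chaotic hyperbolic attractor. In Theorems \ref{thm:generic} and \ref{thm:conv}, $m\ge3$ suffices for this.
\end{corollary}

\noindent\textbf{Stability Comparison between PC and BP.} The results separate the two algorithms in three ways.
\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item \emph{Convergence:} Bounded BP trajectories converge for every training distribution \cite{loj}. Bounded PC trajectories can approach any hyperbolic attractor. The gradient flow analyzed in \cite{mali} is thus not a valid model of the algorithm in general.
\item \emph{Region of attraction:} On noise-free data, an open part of the BP basin of the teacher can be captured by a limit cycle of PC.
\item \emph{Role of the reset:} If the activities of every sample are stored and descend jointly with the weights, as in incremental PC \cite{ipc}, then the total energy decreases. Resetting the activities by a forward pass is the only step that can raise it at small step sizes, and that step suffices for universality.
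\end{itemize}

\section{Conclusion}

The fact that both phases of PC descend one energy does not make its learning dynamics stable. They are universal on noise-free data, for almost every network under symmetric label noise, and with converged inference. Any convergence theorem for PC must therefore restrict the data or the weights, or change how inference is initialized. Theorem \ref{thm:local} is one such result.

Our theorems concern constructed distributions. They do not bound the size of the dataset or the speed $\kappa$, and they do not say how often cycles occur on natural data. Three cases remain open: intermediate values of $\gamma T$, converged inference in deeper networks, and the global behavior of converged inference on noise-free data.

\appendix
\section*{Appendix}

\section{Definitions and Tools}

The feedforward Jacobians are
\[
A_l=\operatorname{diag}\big(f'(W_lh_{l-1})\big)W_l,\qquad J_l=A_L\cdots A_{l+1},\qquad J_L=\Id .
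\]
With $W_2,\dots,W_L$ fixed at their teacher values, inference depends on the input only through $a=W_1x$, or equivalently through $z=f(a)$. We write $\cN(z)$ for the output, $\bar y(a)=\cN(f(a))$, and
\[
g(a;y)=\epsilon_1\odot f'(a),\qquad\text{so that}\qquad G_1=g(a;y)\,x^\top .
\]
The function $\cN$, the Jacobians above the first layer, and the inference dynamics make sense for all $z\in\R^m$, including the boundary of the cube $[-1,1]^m$. Standard basis vectors are denoted $e_i$. Other auxiliary symbols are local to each proof.

Besides standard facts about hyperbolic equilibria and attractors, we use two published results.

\begin{theorem}[Fenichel \cite{fenichel}]\label{thm:fen}
Let $X(p,w)$ and $\Phi_0(p)$ be smooth. Suppose that $X(p,\Phi_0(p))=0$ and that $\partial_wX(p,\Phi_0(p))$ is Hurwitz for all $p$ in a neighborhood of a closed ball $B$. Then every vector field sufficiently $C^1$-close to $(\dot p,\dot w)=(0,X)$ near the graph of $\Phi_0$ has a slow manifold $w=\Phi(p)$ over $B$. Moreover, $\Phi\to\Phi_0$ in $C^1(B)$ as the perturbation tends to zero.
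\end{theorem}

\begin{theorem}[Ax \cite{ax}]\label{thm:ax}
If $\phi_1,\dots,\phi_k\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field generated over $\mathbb C$ by all $\phi_i$ and $e^{\phi_i}$ has transcendence degree at least $k+1$.
\end{theorem}

The next lemma is an infinitesimal, bias-free form of the identifiability of tanh networks \cite{fefferman}.

\begin{lemma}\label{lem:id}
For every architecture and almost every $W$, if $D_WN(W,x)\,\delta W=0$ for all $x$, then $\delta W=0$.
\end{lemma}

\begin{proof}
Almost surely, all weights are nonzero and the rows of each $W_l$ are linearly independent over $\mathbb Q$. For almost every direction $e$, so are the entries of $W_1e$. Restrict to the line $x=se$ and put $a_l=W_lh_{l-1}$.

We claim that $s$ and the entries of $h_1,\dots,h_l$ are algebraically independent. If this holds for $l-1$, then the $k=n_1+\dots+n_l$ entries of $2a_1,\dots,2a_l$ are linearly independent over $\mathbb Q$, and they vanish at $s=0$. Since $e^{2a}=(1+f(a))/(1-f(a))$, these entries and their exponentials lie in $\mathbb C(s,h_1,\dots,h_l)$. This field has $k+1$ generators, so Theorem \ref{thm:ax} proves the claim for $l$.

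By hypothesis, the variation $\delta a_L$ vanishes. For $l\ge2$,
\[
\delta a_l=\delta W_l\,h_{l-1}+W_l\big((1-h_{l-1}^2)\odot\delta a_{l-1}\big),
\]
where $\delta a_{l-1}$ is a polynomial in $s,h_1,\dots,h_{l-2}$. If $\delta a_l=0$, the terms of degree one and two in $h_{l-1}$ give $\delta W_l=0$ and $\delta a_{l-1}=0$. Descending to $l=1$ gives $\delta W_1e=0$ for almost every $e$.
\end{proof}

\section{Theorems on the Stability of PC}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
\textbf{Step 1: Linearized inference.} Let $r=y-N(W,x)$. When $r=0$, the Hessian $H$ of $F$ in the hidden activities, at the feedforward state, is block tridiagonal with
\[
H_{ll}=\Id+A_{l+1}^\top A_{l+1},\qquad H_{l,l+1}=-A_{l+1}^\top .
\]
It is the Gram matrix of the injective map $\delta x\mapsto\delta\epsilon$, so it is positive definite. By compactness of the cube, there are $\lambda>0$ and $\gamma_0\in(0,1)$ with $H\succeq\lambda\Id$ and $\gamma_0\|H\|<1$ for all inputs.

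Let $b$ be the block column $(0,\dots,0,A_L^\top)$. To first order in $r$, inference displaces the hidden activities by
\begin{equation}\label{eq:lin}
\delta x=H^{-1}\big(\Id-(\Id-\gamma H)^T\big)b\,r=\sum_{k=1}^T\binom Tk\gamma^k(-H)^{k-1}b\,r .
\end{equation}
For $T=\infty$ and small $r$, the flow converges to the nearby nondegenerate minimum, and $\delta x=H^{-1}br$. Tridiagonality gives
\begin{equation}\label{eq:front}
[(-H)^{k-1}b]_l=0\quad(k<L-l),\qquad [(-H)^{L-l-1}b]_l=J_l^\top .
\end{equation}
Write $G=\cB r+O(|r|^2)$. Since $r=-\cJ(W-W^*)$ to first order, the Jacobian of PC at $W^*$ is $-\E[\cB\cJ]$.

\textbf{Step 2: Long inference.} For $T=\infty$, stationarity gives $\epsilon_l=J_l^\top\epsilon_L$ to first order, and telescoping gives $r=\sum_lJ_l\epsilon_l$. Hence, as for linear networks \cite{innocenti24},
\begin{equation}\label{eq:equil}
\epsilon_l=J_l^\top S^{-1}r,\qquad S=\sum_{l=1}^LJ_lJ_l^\top,\qquad \cB=\cJ^\top S^{-1}.
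\end{equation}
The matrix $S$ is uniformly bounded, so $\E[\cB\cJ]$ is symmetric with smallest eigenvalue at least a constant times $\mu$. This proves (i). By \eqref{eq:lin}, finite inference changes this matrix by $O(e^{-\lambda\gamma T})$, which proves (ii).

\textbf{Step 3: Short inference.} Put $c_l=\binom T{L-l}\gamma^{L-l}>0$. Consecutive coefficients in \eqref{eq:lin} have ratio at most $\gamma T/(k+1)$. For $\gamma T\le1$, \eqref{eq:front} therefore gives $\epsilon_l=c_l(J_l^\top+O(\gamma T))r$. Thus
\[
\E[\cB\cJ]=E\big(\E[\cJ^\top\cJ]+O(\gamma T)\big),
\]
where $E$ is diagonal with entry $c_l$ on layer $l$. When the error term has norm below $\mu$, the form $\delta W^\top E^{-1}\delta W$ strictly decreases under the linearized dynamics. This proves (iii).
\end{proof}

\subsection{From Taylor Coefficients to Training Distributions}

Let $W'$ consist of the first $n_0-1$ columns of $W_1^*$. For almost every teacher, $W'$ has rank $m$, and Lemma \ref{lem:id} applies to the network with weights $\theta^*$ and $n_0-1$ inputs. We assume both from now on. There are two consequences.

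First, some finite noise-free dataset $\cD_0$, whose inputs have last coordinate zero, has a positive definite loss Hessian in $\theta$. On $\cD_0$ the PC dynamics are $\dot\theta=X(\theta)$ and $\dot u=0$. By Theorem \ref{thm:local}, $DX(\theta^*)$ is Hurwitz for $T=\infty$ and for all long and all short inference. We fix such an inference schedule.

Second, the kernels of the matrices $D\bar y(a)$ intersect trivially. Otherwise, a common null vector would give a nonzero variation of $W'$ that contradicts Lemma \ref{lem:id}.

An \emph{ensemble} is a compactly supported finite positive measure $\nu$ on pairs $(a,y)$, under which $y$ has conditional mean $\bar y(a)$. Its \emph{response} is
\[
\Gamma_\nu(h)=\int g(a+h;y)\,d\nu(a,y),\qquad h\in\R^m .
\]
Let $W'^+$ be a right inverse of $W'$. To \emph{place $\nu$ at level $\tau\ne0$} is to replace each $a$ by the input
\[
x=\big(W'^+(a-\tau u^*),\ \tau\big).
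\]
The resulting data are centered. At $\theta=\theta^*$ and $u=u^*+v$ we have $W_1x=a+\tau v$. The $u$-component of the PC field of these data is then $\tau\Gamma_\nu(\tau v)$.

We call $\nu$ \emph{regular} if, for every closed ball $B$ and all small $\tau$, the PC field of the placed ensemble is smooth in all the weights near $\{\theta=\theta^*,\ v\in B\}$. For finite $T$, every ensemble is regular. For $T=\infty$, noise-free atoms are regular by Step 1 above.

Fix a convex cone $\mathcal E$ of regular ensembles that contains the noise-free atoms. Let $\Gamma_{\nu,k}$ be the homogeneous Taylor term of degree $k$ of $\Gamma_\nu$ at $0$. Define $\cC_k$ to be the closed convex cone generated by the $\Gamma_{\nu,k}$ with $\nu\in\mathcal E$, together with their negatives when $k$ is even.

\begin{lemma}[Realization]\label{lem:real}
Let $Z=Z_0+\dots+Z_K$ be a polynomial vector field on $\R^m$ with $Z_k\in\cC_k$. Suppose that $\cC_k$ is a linear space for every $k<K$. Let $B$ be a closed ball centered at $0$, and let $\varepsilon>0$. Then some mixture of $\cD_0$ with finitely many placed ensembles from $\mathcal E$, of arbitrarily small total mass, has these properties:
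\begin{enumerate}[label=(\roman*),nosep]
\item PC has a slow manifold $\theta=\Theta(v)$ over $B$;
\item on it, $\dot v=\kappa\tilde Z(v)$, where $\kappa>0$ and $\|\tilde Z-Z\|_{C^1(B)}<\varepsilon$;
\item BP converges exponentially to $W^*$ from a neighborhood of it.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Approximating $Z$.} Let $B'$ be $B$ with its radius increased by $2$. Call a finite sum of placed ensembles \emph{good} if its PC field is smooth near $\{\theta^*\}\times B'$ and its BP loss at $\theta^*$ is strongly convex in $v\in B'$. Let $\mathcal K$ be the closure in $C^1(B')$ of the $u$-fields, at $\theta^*$, of good measures. It is a closed convex cone.

Choose a finite noise-free ensemble $\nu_0$ with $\int D\bar y^\top D\bar y\,d\nu_0\succ0$. Given $\nu\in\mathcal E$ and $\delta>0$, put $\nu'=\nu+\delta\nu_0$. At level $\tau$, its loss is a constant plus $\frac12\int|\bar y(a+\tau v)-\bar y(a)|^2d\nu'$. The Hessian of this loss on $B'$ is $\tau^2(\int D\bar y^\top D\bar y\,d\nu'+O(\tau))$, so $\nu'$ is good at all small levels.

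Suppose that $k\le K$ and that $\cC_j\subset\mathcal K$ for all $j<k$. Since these $\cC_j$ are linear spaces,
\[
|\tau|^{-k-1}\Big(\tau\Gamma_{\nu'}(\tau v)-\sum_{j<k}\tau^{j+1}\Gamma_{\nu',j}(v)\Big)\in\mathcal K .
\]
Let $\tau\to0^\pm$ and then $\delta\to0$. This gives $(\pm1)^{k+1}\Gamma_{\nu,k}\in\mathcal K$, and so $\cC_k\subset\mathcal K$. By induction, $Z\in\mathcal K$. Fix a good measure $\nu_1$ whose $u$-field is within $\varepsilon/2$ of $Z$.

\textbf{Step 2: The PC dynamics.} Take $\cD$ proportional to $\cD_0+\rho\nu_1$. Up to a constant factor, the dynamics are
\[
\dot\theta=X(\theta)+\rho P(\theta,v),\qquad\dot v=\rho Q(\theta,v),
\]
where $P$ and $Q$ are smooth and independent of $\rho$. For small $\rho$, Theorem \ref{thm:fen} gives a slow manifold with $\Theta\to\theta^*$ in $C^1$. Hence $Q(\Theta(v),v)\to Q(\theta^*,v)$ in $C^1(B)$, which proves (i) and (ii).

\textbf{Step 3: The BP dynamics.} The loss is proportional to $\cL_0(\theta)+\rho\cL_1(\theta,v)$, and both terms are minimized at $W^*$. Put $\vartheta=\theta-\theta^*$. For a small $\delta_0<1$, the following hold on $\{|\vartheta|\le\delta_0\}\times B'$:
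\[
\langle\nabla\cL_0,\vartheta\rangle\ge c|\vartheta|^2,\qquad
\langle\nabla\cL_1,(\vartheta,v)\rangle\ge c|v|^2-C|\vartheta|(|v|+|\vartheta|).
\]
For small $\rho$, it follows that $|W-W^*|$ decays exponentially in this region, and that $|\vartheta|$ decreases where $|\vartheta|=\delta_0$. A trajectory starting near the slow manifold therefore never leaves the region. This proves (iii).
\end{proof}

When $\mathcal E$ is generated by noise-free atoms or by symmetric pairs of atoms, we may take $\rho$ and the coefficients of $\nu_1$ rational. Then $\cD$ is a finite dataset.

\subsection{Proof of Theorem \ref{thm:clean}}

\begin{proof}
Let $m\ge3$, and let $\mathcal E$ be generated by the noise-free atoms. Then $\cC_0=\{0\}$. The output is scalar, so $J_1^\top=\nabla\cN$ and
\[
\epsilon_1=\beta(z)\big(y-\cN(z)\big)+O\big((y-\cN(z))^2\big),\qquad
\beta=\big[H^{-1}(\Id-(\Id-\gamma H)^T)b\big]_1 .
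\]
For $I\subset\{1,\dots,m\}$, let the \emph{face} $I$ be the set where $|z_i|<1$ for $i\in I$ and $z_j=1$ for $j\notin I$.

\textbf{Step 1: Choice of weights.} We construct a nonempty open set $U$ of weights with the following property. On each face with $|I|\in\{1,2\}$, the restriction of $\cN$ has a nondegenerate critical point $z^I$, at which
\begin{equation}\label{eq:kry}
[H^{L-1}b]_{1,i}\ne0\qquad(i\in I).
\end{equation}
Here the subscript denotes entry $i$ of block $1$. The property is open, so one example suffices.

Let $W_2$ have rows $e_1^\top,\dots,e_m^\top,\omega\mathbf 1^\top$, followed by zero rows. Let the first row of $W_3$ be $(1,\dots,1,-1/(2\omega),0,\dots,0)$, with $m$ ones, and let its other rows vanish. For $l\ge4$, let $W_l$ have a single nonzero entry, equal to $1$, in position $(1,1)$. Then $\cN$ is a function, with positive derivative, of
\[
\sum_if(z_i)-\frac1{2\omega}f\Big(\omega\sum_iz_i\Big).
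\]
As $\omega\to0$, this expression converges in $C^2$ on the cube to $\sum_i(f(z_i)-z_i/2)$. The equation $f'(z_0)=1/2$ has the solution $z_0=\operatorname{artanh}(2^{-1/2})\in(0,1)$. Also $f''(z_0)\ne0$ and $f'(1)<1/2$. For small $\omega>0$, the points $z^I$ therefore exist, and $\partial_j\cN(z^I)<0$ for $j\notin I$.

By tridiagonality,
\[
[H^{L-1}b]_1=(-1)^{L}\sum_{l=1}^{L-1}A_2^\top\cdots A_l^\top\big(\Id+A_{l+1}^\top A_{l+1}\big)J_l^\top .
\]
For $l\ge2$, the matrix $A_{l+1}$ has one nonzero row, so the $l$th summand is a multiple of $\nabla\cN$. For $i\in I$ we have $\partial_i\cN(z^I)=0$, and only $A_2^\top A_2\nabla\cN$ contributes to entry $i$. Since
\[
A_2^\top A_2=\operatorname{diag}\big(f'(z_j)^2\big)+\omega^2f'\Big(\omega\sum_jz_j\Big)^2\mathbf 1\mathbf 1^\top,
\]
that entry is a nonzero multiple of $\sum_{j\notin I}\partial_j\cN<0$. This proves \eqref{eq:kry}.

\textbf{Step 2: The PC signal does not vanish.} Fix $W^*\in U$. We claim that $\beta_i(z^I)\ne0$ for $i\in I$, for all long and all short inference.

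In the sum \eqref{eq:lin} for $\beta_i$, the terms with $k<L$ vanish, by \eqref{eq:front} and $\partial_i\cN=0$. The term $k=L$ is nonzero by \eqref{eq:kry}, and it dominates when $\gamma T$ is small.

For long inference, let $c_\lambda$ be the $(1,i)$ entry of the projection of $b$ onto the $\lambda$-eigenspace of $H$. By \eqref{eq:equil}, $\sum_\lambda c_\lambda/\lambda=\partial_i\cN/S=0$. Hence
\[
\beta_i=-\sum_\lambda\frac{c_\lambda}{\lambda}(1-\gamma\lambda)^T .
\]
Some $c_\lambda$ is nonzero, by \eqref{eq:kry}. For $\lambda'>\lambda$ we have $0<(1-\gamma\lambda')/(1-\gamma\lambda)\le e^{-\gamma(\lambda'-\lambda)}$. So the smallest $\lambda$ with $c_\lambda\neq0$ dominates once $\gamma T$ exceeds a constant depending only on $W^*$.

\textbf{Step 3: Linear fields and squares.} Put $d=1-z^2$, entrywise. The addition formula gives $f(a+h)=(z+f(h))/(1+z\odot f(h))$. The Taylor coefficients of the response of a noise-free atom therefore extend continuously to the closed cube. As the cones $\cC_k$ are closed, we may use atoms on faces. The linear term of the atom at $z$ is
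\[
h\mapsto-(d\odot\beta)\,\big((d\odot\nabla\cN)\cdot h\big),
\]
and on the face $I$ the vector $d$ is supported on $I$.

By nondegeneracy, the gradient of $\cN$ along the face takes every small value near $z^I$. Take the values $\pm\delta e_k$ with $k\in I$, divide by $\delta$, and let $\delta\to0$. We obtain
\[
\pm h_k\sum_{i\in I}d_i\beta_i(z^I)\,e_i\in\cC_1 .
\]
By Step 2, the choice $I=\{k\}$ gives $\pm h_ke_k\in\cC_1$. The choice $I=\{i,k\}$ then gives $\pm h_ke_i\in\cC_1$. Thus $\cC_1$ is the space of all linear fields.

At $z^{\{i\}}$, the residual is $-\frac12d_i^2(\partial_i^2\cN)h_i^2+O(|h|^3)$. The quadratic term of the response is therefore a nonzero multiple of $h_i^2e_i$. Hence $\pm h_i^2e_i\in\cC_2$ for every $i$.

\textbf{Step 4: Embedding $V$.} The function $\sigma(s)=(1-\sqrt{1-4s})/2$ solves $\sigma-\sigma^2=s$. Its Taylor coefficients of positive degree are the Catalan numbers, so none vanishes. Consider the functions $\sigma(\ell(p))$, where $\ell$ is a linear form with $|\ell|\le1/8$ on $2\mathbb B$. Rescaling $\ell$ and subtracting lower-order terms shows inductively that their closed span in $C^1(\mathbb B)$ contains every $\ell^k$ with $k\ge1$. It therefore contains every polynomial vanishing at $0$. Choose $c_j\in\R^n$ and such forms $\ell_j$ with
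\[
\Big\|V-\sum_{j=1}^Mc_j\,\sigma\circ\ell_j\Big\|_{C^1(\mathbb B)}<\varepsilon/2 .
\]
Set $m_0=\max(3,n+M)$. For $m\ge m_0$, pad the list with $c_j=0$ and $\ell_j=0$, and write $v=(p,w)\in\R^n\times\R^{m-n}$. Let $Z$ be the field
\[
\dot p=\delta\sum_jc_jw_j,\qquad\dot w_j=-w_j+w_j^2+\ell_j(p).
\]
By Step 3, Lemma \ref{lem:real} applies to $Z$. Use it with accuracy $\delta^2$, on a ball whose interior contains the graph $w_j=\sigma(\ell_j(p))$ over $2\mathbb B$.

For $\delta=0$, this graph consists of equilibria of $Z$, with diagonal normal Jacobian $-\sqrt{1-4\ell_j}\le-2^{-1/2}$. For small $\delta$, Theorem \ref{thm:fen} gives a slow manifold $w=\Phi(p)$ of $\tilde Z$, with $\Phi_j\to\sigma\circ\ell_j$ in $C^1$. On it,
\[
\dot p=\delta\Big(\sum_jc_j\Phi_j(p)+O_{C^1}(\delta)\Big),
\]
and the bracket is within $\varepsilon$ of $V$ for small $\delta$.

It remains to check attraction in the full weight space. The quantity $|\theta-\Theta(v)|$ decays exponentially. Near the graph, and in the time units of $\tilde Z$,
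\[
\tfrac{d}{dt}|w-\Phi(p)|\le-\tfrac12|w-\Phi(p)|+C|\theta-\Theta(v)| .
\]
So the composite graph is a slow manifold of PC. Lemma \ref{lem:real}(iii) gives the statement about BP.
\end{proof}

\section{Theorems on Robustness}

For Theorems \ref{thm:generic} and \ref{thm:conv}, we show that every $\cC_k$ is the space $\mathcal P_k$ of all homogeneous polynomial fields of degree $k$. Both theorems then follow from Lemma \ref{lem:real} and the density of polynomials in $C^1(\mathbb B)$. We use the following criterion, in which division of vectors is entrywise.

\begin{lemma}\label{lem:corner}
Consider a family of pairs $(R,\xi)\in\R^m\times\R^m$ such that all entries of each $\xi$ are nonzero and the vectors $R/\xi$ span $\R^m$. Then, for every $k\ge0$, the fields
\begin{equation}\label{eq:ridge}
h\mapsto(d\odot R)\big((d\odot\xi)\cdot h\big)^k,\qquad d\in(0,\infty)^m,
\end{equation}
span $\mathcal P_k$.
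\end{lemma}

\begin{proof}
A linear functional on $\mathcal P_k$ is determined by the polynomials $\pi_i(\eta)$, defined as its values on the fields $e_i(\eta\cdot h)^k$. If it annihilates \eqref{eq:ridge}, then $\sum_id_iR_i\,\pi_i(d\odot\xi)=0$ for all positive $d$, and hence for all $d$. Substituting $d=\eta/\xi$ gives $\sum_i\eta_i\pi_i(\eta)R_i/\xi_i=0$. By the spanning hypothesis, $\eta_i\pi_i(\eta)=0$ for all $i$ and $\eta$. So the functional is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
Let $\mathcal E$ be generated by the symmetric pairs of atoms $(a,\bar y(a)\pm\zeta)$. Let $w_{l,j}$ be the $j$th row of $W_l$, viewed as a column. Put $w=w_{2,1}$ and $q_i=\partial_{z_i}(J_1w)$.

\textbf{Step 1: Genericity.} For almost all weights, the following hold at $z^*=(1,\dots,1)$:
\begin{enumerate}[label=(\alph*),nosep]
\item all entries of $w$ are nonzero, and $w\cdot z^*\ne0$;
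\item $J_1w$ is linearly independent of $J_2e_1$, and of each $J_lw_{l+1,j}$ with $1\le l<L$ and $(l,j)\ne(1,1)$;
\item $J_1w,\ q_i,\ q_k$ are linearly independent whenever $i\ne k$.
\end{enumerate}
Each individual condition is the nonvanishing of an analytic function of the weights, so one example for each suffices. Condition (a) is clear.

For (b), choose lower weights such that $p=A_l\cdots A_2w\ne0$; for $l=1$ this means $p=w\neq0$. Let $w_{l+1,j}$ be nonzero and orthogonal to $p$, and let another row of $W_{l+1}$ equal $p$. For $l=1$, that row is the first. Then $A_{l+1}p$ is nonzero with vanishing $j$th entry, while $A_{l+1}w_{l+1,j}$ has nonzero $j$th entry. So these two vectors are independent. Choose the later weights successively to be injective on the plane they span and on its images. For $J_2e_1$, start instead from a $W_2$ such that $A_2w$ has nonzero second entry.

For (c), let each $W_l$ with $l\ge3$ be $\omega$ times the map that copies the first three coordinates. As $\omega\to0$, the first three coordinates of $\omega^{2-L}\cN$ converge in $C^2$ to those of $f(W_2z)$. It therefore suffices to treat $L=2$. Let the first three rows of $W_2$ be supported on columns $i$ and $k$, with entries $(1,1)$, $(2,2)$ and $(1,0)$. In these rows, $W_2z^*=W_2w=s=(2,4,1)$. Dividing row $j$ of the matrix $(J_1w,q_i,q_k)$ by $s_jf''(s_j)$ gives
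\[
\big(-\tfrac12\coth s_j,\ (W_2)_{ji},\ (W_2)_{jk}\big).
\]
The determinant is a nonzero multiple of $\coth4-2\coth2\ne0$.

Let $\Pi=(J_1w)^\perp$. By (b) and (c), every $\hat y\in\Pi$ outside finitely many hyperplanes of $\Pi$ satisfies
\begin{equation}\label{eq:nz}
\hat y\cdot J_2e_1\ne0,\qquad\hat y\cdot J_lw_{l+1,j}\ne0\quad\big((l,j)\ne(1,1)\big),\qquad\xi_i:=\hat y\cdot q_i\ne0 .
\end{equation}
By (c), the $\xi_i$ are pairwise non-proportional linear forms on $\Pi$. Their reciprocals have distinct polar hyperplanes and are therefore linearly independent. Together with (a), this shows that the vectors $w/\xi$ span $\R^m$ as $\hat y$ varies.

\textbf{Step 2: Inference with a large label.} Fix an interior point $z_0=f(a_0)$ near $z^*$, and put $d=f'(a_0)$ and $c_0=w\cdot z_0\ne0$. Replace $\hat y$ by its projection onto $(J_1(z_0)w)^\perp$. Then \eqref{eq:nz} holds at $z_0$, where we now evaluate $J_l$ and $\xi$. Choose $y'$ with $\gamma^{L-1}y'\cdot J_1w=1$. For $\varsigma=\pm1$ and $\vartheta\in\R$, run inference with
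\[
a=a_0+h/Y,\qquad y=\bar y(a_0)+\varsigma(Y\hat y+\vartheta y'),
\]
and let $Y\to\infty$. All limits below hold with all derivatives, for $h$ near $0$.

Call a preactivation $\psi$ \emph{saturated} if $\psi/Y$ has a nowhere vanishing limit. In that case $f'(\psi)$ and all its $h$-derivatives are exponentially small in $Y$. Write $x_l^t$ for the activity after $t$ steps, and rewrite \eqref{eq:inf} as
\begin{equation}\label{eq:rec}
x_l^{t+1}=(1-\gamma)x_l^t+\gamma f(W_lx_{l-1}^t)+\gamma W_{l+1}^\top\big(\epsilon_{l+1}^t\odot f'(W_{l+1}x_l^t)\big).
\end{equation}
Layer $l$ keeps its feedforward value before step $L-l$. At that step, with $z=f(a)$, we have the exact identity
\[
x_l^{L-l}=h_l(z)+\gamma^{L-l}J_l(z)^\top\big(y-\cN(z)\big).
\]
By \eqref{eq:nz}, every entry of $W_{l+1}x_l^{L-l}$ is saturated, except the first entry when $l=1$. Since $\hat y\cdot J_1w=0$, that entry has a finite limit:
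\[
w\cdot x_1^{L-1}\longrightarrow c_0+\varsigma s,\qquad s:=\vartheta+\gamma^{L-1}(d\odot\xi)\cdot h .
\]
We claim that, for $\vartheta$ outside a finite set,
\begin{align}
x_l^t/Y&\to\varsigma\gamma^{L-l}(1-\gamma)^{t-L+l}J_l^\top\hat y&&(2\le l<L,\ t\ge L-l),\label{eq:up}\\
x_1^t/Y&\to\varsigma(1-\gamma)^{t-L}\Big((1-\gamma)\gamma^{L-1}J_1^\top\hat y+c_1f'(c_0+\varsigma s)\,w\Big)&&(t\ge L),\label{eq:low}
\end{align}
where $c_1$ is a positive multiple of $\hat y\cdot J_2e_1$.

We use induction on $t$. The middle term of \eqref{eq:rec} is bounded with all derivatives, because each of its preactivations either converges or is saturated. Saturated entries contribute nothing to the limit of the last term. This proves \eqref{eq:up}, and $0<\gamma<1$ keeps $W_{l+1}x_l^t$ saturated.

In layer $1$, at the step from $L-1$ to $L$, only the first entry of the last term survives. The first entry of $\epsilon_2^{L-1}/Y$ tends to a positive multiple of $\varsigma\,\hat y\cdot J_2e_1$. This follows from \eqref{eq:up}, or from $x_2=y$ when $L=2$. We obtain \eqref{eq:low} at $t=L$.

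Now apply $W_2$ to the bracket in \eqref{eq:low}. The first entry is $c_1f'(c_0+\varsigma s)|w|^2\ne0$. Every other entry is a nonzero constant plus a multiple of $f'(c_0+\varsigma s)$, so it vanishes for at most two values of $s$. For $\vartheta$ avoiding these values, $W_2x_1^t$ is saturated for all $t\ge L$. This completes the induction.

\textbf{Step 3: The response.} Let $\nu_Y$ be the sum of the two atoms at $a_0$, for $\varsigma=\pm1$. Since $g=f'(a)\odot(x_1^T-z)$, equation \eqref{eq:low} gives
\[
Y^{-1}\Gamma_{\nu_Y}(h/Y)\longrightarrow(1-\gamma)^{T-L}c_1\,\chi(s)\,(d\odot w),\qquad\chi(s)=f'(c_0+s)-f'(c_0-s).
\]
As $c_0\ne0$, the function $\chi$ is a nonzero odd Schwartz function. Every derivative $\chi^{(k)}$, $k\ge0$, is nonzero with integral zero, and so takes both signs on open sets. Comparing Taylor coefficients at suitable $\vartheta$ gives
\[
\pm(d\odot w)\big((d\odot\xi)\cdot h\big)^k\in\cC_k .
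\]
Finally, let $z_0\to z^*$ with $d$ proportional to any fixed positive vector, and rescale. The same inclusion follows for every positive $d$, with $\xi$ evaluated at $z^*$. Step 1 and Lemma \ref{lem:corner} give $\cC_k=\mathcal P_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

\begin{proof}
Inference is now the gradient flow of $\frac12|x_1-z|^2+\frac12|y-f(W_2x_1)|^2$, started from $x_1=z$. Call $(W_2,z,y)$ a \emph{switch} if:
\begin{itemize}[nosep]
\item the trajectory converges to a hyperbolic saddle with one unstable direction;
\item both unstable branches of that saddle converge to hyperbolic sinks;
\item the starting point crosses the stable manifold transversally as $z$ varies, and also as $y_1$ varies.
\end{itemize}
By the stable manifold theorem with parameters, near a switch there are smooth functions $\varphi,x^+,x^-$ of $(W_2,z,y)$ such that inference converges to $x^\pm$ where $\pm\varphi>0$. The \emph{normal} of the switch is $\xi=\nabla_z\varphi$, and its \emph{jump} is $R=x^+-x^-$. We need these vectors only up to positive factors. Since $\partial_{y_1}\varphi\ne0$, a switch persists under small changes of $W_2$ and $z$ after a small adjustment of $y_1$.

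\textbf{Step 1: A planar reduction.} Let $W_2$ have rows $\alpha$, $10\alpha+c\beta$ and $10\alpha-c\beta$, followed by zero rows. The independent vectors $\alpha,\beta\in\R^m$ and the small number $c>0$ will be chosen below. Take $y=(y_1,\zeta,-\zeta,0,\dots,0)$ with $|\zeta|\le\frac12$. In terms of $s=\alpha\cdot x_1$ and $\sigma=c\beta\cdot x_1$, the output energy is
\[
\ell(s,\sigma)=\tfrac12\big(y_1-f(s)\big)^2+\tfrac12\big(\zeta-f(10s+\sigma)\big)^2+\tfrac12\big(\zeta+f(10s-\sigma)\big)^2 .
\]
The directions orthogonal to $\alpha$ and $\beta$ decouple and contract at rate one. The pair $(s,\sigma)$ starts at $\mu=(\alpha\cdot z,c\beta\cdot z)$ and obeys
\begin{equation}\label{eq:plane}
\tfrac{d}{dt}(s,\sigma)=\mu-(s,\sigma)-\Sigma\,\nabla\ell(s,\sigma),
\end{equation}
where $\Sigma$ is the Gram matrix of $\alpha$ and $c\beta$. On the line $\sigma=0$,
\[
\ell_s=f'(s)\big(Q(s)-y_1\big),\qquad Q(s)=f(s)+\frac{20f(10s)f'(10s)}{f'(s)},\qquad\ell_\sigma=-2\zeta f'(10s).
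\]
We have $Q(0)=0$, $Q(0.1)>6$, $Q(0.5)<0.47$ and $Q(\infty)=1$. Fix a regular value $y_1\in(\frac12,1)$ of $Q$. Then $\ell(\cdot,0)$ has three consecutive nondegenerate critical points $0<s_-<s_0<s_+$: a minimum, a maximum and a minimum. They do not depend on $\zeta$.

\textbf{Step 2: The limit $c=0$.} Consider \eqref{eq:plane} with $\Sigma=\operatorname{diag}(K,0)$ and $\mu$ near $(s_0,0)$. The line $\sigma=\mu_2$ is invariant and attracting. On it, $\dot s=\mu_1-s-K\ell_s(s,\mu_2)$.

For large $K$, this line contains a hyperbolic saddle $s^\circ(\mu)$, with $s^\circ(s_0,0)=s_0$. Its unstable branches end in hyperbolic sinks. At $\mu=(s_0,0)$, these sinks are points $s_\pm^K$ that tend to $s_\pm$ as $K\to\infty$. We may take $\varphi=\mu_1-s^\circ(\mu)$. Implicit differentiation at $(s_0,0)$ gives $\partial_{y_1}\varphi\ne0$ and
\[
\nabla_\mu\varphi=\frac{K(\ell_{ss},\ell_{s\sigma})}{1+K\ell_{ss}}\ \propto\ (1,\,a_*\zeta),\qquad a_*=-\frac{20f''(10s_0)}{\ell_{ss}(s_0,0)}\ne0 .
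\]
The jump of $-\nabla\ell$ from the left sink to the right sink is
\[
\Big(\frac{s_+^K-s_-^K}K,\ 2\zeta\big(f'(10s_+^K)-f'(10s_-^K)\big)\Big)\ \propto\ (1,\,b_*\zeta).
\]
Both proportionality factors are positive. Since $f'$ is strictly decreasing on $(0,\infty)$, we have $|b_*|\to\infty$ as $K\to\infty$. Fix $K>s_0^2$ large enough that $b_*\ne a_*$.

\textbf{Step 3: A spanning family of switches.} Let $z^*=(1,-1,\dots,-1)$. Choose $\alpha$ with positive entries such that $|\alpha|^2=K$ and $\alpha\cdot z^*=s_0$. Choose $\beta$ such that the numbers $\lambda_i=\beta_i/\alpha_i$ are distinct and nonzero.

As $c\to0$, the parameters $(\Sigma,\mu)$ at $z^*$ tend to those of Step 2. The planar system \eqref{eq:plane} depends smoothly on them. For small $c>0$, adjusting $y_1$ therefore gives a continuous family of switches at $z^*$, indexed by $\zeta\in[-\frac12,\frac12]$. At any equilibrium, $x_1-z=-\ell_s\alpha-c\ell_\sigma\beta$. Up to positive factors, it follows that
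\[
\xi=\alpha+cA(\zeta)\beta,\qquad R=\alpha+cB(\zeta)\beta,
\]
where $A(\zeta)\to a_*\zeta$ and $B(\zeta)\to b_*\zeta$ uniformly as $c\to0$. Hence
\begin{equation}\label{eq:ratio}
\frac{R_i}{\xi_i}=1+c\,(B-A)\,\frac{\lambda_i}{1+cA\lambda_i}.
\end{equation}
For small $c$, we obtain three properties.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{The vectors $R/\xi$ span $\R^m$.} The function $B-A$ changes sign, so one of these vectors is $\mathbf 1$. On $[\frac14,\frac12]$, the function $B-A$ does not vanish and $A$ is nonconstant. For $m$ distinct values of $A$, the vectors with entries $1/(\lambda_i^{-1}+cA)$ form an invertible Cauchy matrix.
\item \emph{At $\zeta=\pm\frac12$, all entries of $R$ and $\xi$ are positive. For each $i\ne k$, the difference $R_i/\xi_i-R_k/\xi_k$ has opposite signs at these two switches.} By \eqref{eq:ratio}, its sign is that of $(B-A)(\lambda_i-\lambda_k)$.
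\item \emph{At $z^*$, all entries of $M=A_2^\top(\Id+A_2A_2^\top)^{-1}A_2$ are positive.} At $c=0$, the matrix $M$ is a positive multiple of $\alpha\alpha^\top$.
\end{enumerate}
These are open conditions on finitely many switches, all with labels in $(-1,1)^{n_2}$. They therefore hold for every $W_2$ in an open set, which defines $U$.

\textbf{Step 4: Ensembles at a switch.} Move one of these switches to a nearby interior point $z_0=f(a_0)$, with label $y^\circ$, and put $d=f'(a_0)$. Let $\psi$ be a smooth, compactly supported probability density on $\R^m$. Define $\nu_\delta$ by drawing $a=a_0+\delta\omega$ with $\omega\sim\psi$, and setting
\[
y=y^\circ\ \text{ with probability }\pi,\qquad y=\frac{\bar y(a)-\pi y^\circ}{1-\pi}\ \text{ otherwise}.
\]
The conditional mean is $\bar y(a)$. Fix $\pi>0$ small. For all small $\delta$, the second label then lies in $(-1,1)^{n_2}$, and inference for it converges to the nondegenerate minimum near the feedforward state.

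This ensemble is regular. For the second label, the update is smooth. For the first, it is piecewise smooth across a hypersurface $\{\varphi=0\}$ with $\nabla_a\varphi\ne0$. Using $\varphi$ as one integration coordinate shows that its integral against a smooth density is smooth in the weights. Let $\mathcal E$ be generated by these ensembles and the noise-free atoms.

The first label contributes $\pi\int\psi(\omega-h)\,g(a_0+\delta\omega;y^\circ)\,d\omega$ to $\Gamma_{\nu_\delta}(\delta h)$. All $h$-derivatives fall on $\psi$. Dominated convergence therefore gives, with all derivatives,
\[
\Gamma_{\nu_\delta}(\delta h)\longrightarrow g_0+\pi\,\Psi\big((d\odot\xi)\cdot h\big)\,(d\odot R)\qquad(\delta\to0).
\]
Here $g_0$ is a constant independent of $\psi$, and $\Psi$ is the distribution function of $-(d\odot\xi)\cdot\omega$.

The derivative $\Psi'$ can be any smooth, compactly supported probability density. We can thus make $\Psi'(0)$ positive, and give $\Psi^{(k)}(0)$ either sign for any $k\ge2$. We can also vary $\Psi(0)$, which handles $k=0$ because $\cC_0$ is a linear space. Now let $z_0\to z^*$ with $d$ proportional to any fixed positive vector, and rescale. We find that $\cC_k$ contains the fields \eqref{eq:ridge} with both signs if $k\ne1$, and with the positive sign if $k=1$. By (a) and Lemma \ref{lem:corner}, $\cC_k=\mathcal P_k$ for all $k\ne1$.

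\textbf{Step 5: Linear fields.} Identify linear fields with matrices. By separation, it suffices to show that a matrix $\Lambda$ having nonnegative inner product with every element of $\cC_1$ is zero. By \eqref{eq:equil}, a noise-free atom has linear term $-\operatorname{diag}(d)M\operatorname{diag}(d)$. Passing to $z^*$ as in Step 4, we obtain, for all $d\ge0$,
\[
\sum_{i,k}\Lambda_{ik}d_id_kR_i\xi_k\ge0,\qquad\sum_{i,k}\Lambda_{ik}d_id_kM_{ik}\le0 .
\]
Taking $d=e_i$ and using (b) and (c) gives $\Lambda_{ii}=0$. Taking $d=e_i+e_k$ then gives $\Lambda_{ik}+\Lambda_{ki}\le0$, and also
\[
\Lambda_{ik}\,R_i/\xi_i+\Lambda_{ki}\,R_k/\xi_k\ge0
\]
for both switches in (b). Their two vectors $(R_i/\xi_i,R_k/\xi_k)$ lie in the positive quadrant, on opposite sides of the diagonal. They are therefore independent, and $(1,1)$ is a strictly positive combination of them. This forces equality for both switches, so $\Lambda_{ik}=\Lambda_{ki}=0$. Hence $\cC_1=\mathcal P_1$.
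\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Choose $V$ with $V(0)=0$ and a hyperbolic attracting periodic orbit in the interior of $\mathbb B$. The orbit persists for $\tilde V$ when $\varepsilon$ is small. Since the slow manifold attracts exponentially, the corresponding orbit of PC is exponentially stable in the full weight space. No function strictly decreases around a periodic orbit, which proves (i).

The PC field is smooth near the orbit. The orbit therefore has an arbitrarily small compact neighborhood, with smooth boundary, on which the field has no zero and on whose boundary it points strictly inward. Sufficiently small Euler steps preserve this neighborhood. If the iterates converged, then $\sum_k\eta_k=\infty$ would force the field to vanish at their limit. Together with Definition \ref{def:real}(iii), this proves (ii).

For the last statement, choose $V$ to contain the suspension of the Plykin attractor \cite{plykin} in a solid torus in $\R^3$ that avoids the origin, with any further coordinates contracting. This hyperbolic attractor has positive entropy and persists under $C^1$-small perturbations.
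\end{proof}

\end{document}
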